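\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\T}{\intercal}
\newcommand{\tm}{\tilde{m}}
\newcommand{\wt}[2]{\bar{\omega}_{#1}^{(#2)}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Log}{Log}

\title{A Short Proof of Eigenvalue Recovery\\ in General Multiagent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hayhoe, Barreras and Preciado. For any discrete-time linear network of $n$ scalar agents, $2n$ exact samples of one output determine, through one Hankel system, the eigenvalues that contribute to that output and their observed multiplicities. The proof lists these eigenvalues with repetition and pairs the prefixes of the list with its suffixes. This makes the Hankel matrix triangular with a nonzero diagonal, and repeated eigenvalues need no separate treatment. We use no Vandermonde matrix, minimal polynomial, generating function or realization theory. Under explicit nondegeneracy and sampling conditions, we deduce versions for identical higher-order agents and for continuous time. We close with an exact example.
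\end{abstract}

\noindent\textbf{Keywords:} multiagent networks; eigenvalue estimation; Hankel matrix; Prony's method; Newton polynomials

\section{Introduction}

The eigenvalues of a graph matrix govern diffusion, consensus and stability on the graph \citep[see, e.g.,][]{Chung97}. When the graph is unknown, one would like to read them from the dynamics. \citet{HBP19} did this for Laplacian dynamics on undirected graphs, and \citet{HBP20} for an arbitrary $n\times n$ matrix $G$. The main theorem of the latter paper starts from the outputs $y[k]=\bc^\T G^k\bx_0$, $0\le k<2n$. If their $n\times n$ Hankel matrix has rank $r$, then its leading $r\times r$ block is invertible. Solving one system with this block gives a polynomial whose roots are the observable eigenvalues, with specified multiplicities. The original proof goes through an induction on the ranks of derivatives of rank-one matrices, a comparison of their ranges, and a computation along the diagonals of Jordan blocks.

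The theorem is a form of the method of \citet{Prony} with repeated nodes, and of the theorem of \citet{Kronecker} on Hankel matrices. Its difficulty lies in the invertibility of the leading block, and three standard arguments for this are available.
\begin{enumerate}
\item \emph{Vandermonde factorization.} One factors the block as $VBV^\T$, with $V$ a confluent Vandermonde matrix and $B$ block diagonal, and proves that $V$ and $B$ are invertible. See \citet{BLV}, \citet[Section~2]{BY11} and, in several variables, \citet{Sauer}.
\item \emph{Minimal recurrences.} One shows that a kernel vector of the block extends to a recurrence for the whole sequence. Polynomial division shows that every recurrence is a multiple of a minimal one, which must then be identified. For arguments of this kind see \citet[Chapter~XV, \S10]{Gantmacher} and \citet{FFL}. In the setting of spectral recovery, see \citet{AK} and \citet[Proposition~1 and Theorem~1]{CT}.
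\item \emph{Rational functions.} One sums $\sum_k y[k]x^{-k-1}$ and finds its reduced denominator. One then uses uniqueness of Pad\'e approximants or the theory of minimal realizations. For the Pad\'e approach see \citet{BY13}.
\end{enumerate}

The ingredients of our proof also have a history. Treating a sequence as a linear functional on polynomials is standard \citep[see][]{Mourrain}, and isolating a node by deleting its linear factor is Lagrange's device. Our prefix and suffix products are the Newton polynomials of a list and of its reversal. They occur together in an identity of Frobenius \citep[see][equation~(49)]{deBoor}. The triangular matrix we obtain turns out to be a divided-difference matrix in the sense of \citet{Opitz}, and \citet{Airapetyan} relates such matrices to minors of Bezoutians. We use none of these results. We have not found this pairing used as a direct proof of the recovery theorem, and that use is all we claim as new.

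In this paper we prove the theorem in full from two facts about the functional $L(f)=\bc^\T f(G)\bx_0$ and the polynomial $p$ to be recovered. First, $L$ vanishes on multiples of $p$. Second, $L$ does not vanish on $p$ with one linear factor deleted. Both are read off from the definition of the multiplicities. The shortest versions we know of the second and third arguments need these two facts, or equivalents, just to identify the minimal recurrence or the reduced denominator. They then need a further argument to pass from the finite block to the infinite sequence, and a divisibility argument to conclude. We remove both of these steps. In their place is one observation: a prefix and a suffix of a list cover the list when they meet or overlap. This is the sense in which the proof is simpler. The gain in length is large against the original proof and the Vandermonde proof, and smaller against the other two.

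Section~\ref{sec:bg} fixes notation. Section~\ref{sec:lap} shows the idea for Laplacian dynamics, and Section~\ref{sec:dt} states the main theorem and its extension to identical agents. Section~\ref{sec:ct} treats continuous time, Section~\ref{sec:ex} works an example, and Section~\ref{sec:conc} concludes. The whole proof of the main theorem is in Appendices~\ref{app:lem} and~\ref{app:thm}.

\section{Background and Notation}\label{sec:bg}

\begin{center}
\begin{tabular}{c|l}
Symbol & Meaning\\ \hline
$I_n$ & identity matrix of order $n$\\
$\otimes$ & Kronecker product\\
$\sigma(G)$ & set of distinct complex eigenvalues of $G$\\
$P_\lambda$ & projection onto the generalized eigenspace of $\lambda$, along the others\\
$A(\cG)$, $D(\cG)$ & adjacency and degree matrices of a graph $\cG$\\
$H_k$ & Hankel matrix $\big(y[i+j]\big)_{i,j=0}^{k-1}$
\end{tabular}
\end{center}

The generalized eigenspaces decompose $\mathbb{C}^n$, so $\sum_{\lambda\in\sigma(G)}P_\lambda=I_n$. Empty products equal $1$.

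The estimator of \citet{HBP20} is the following. Given $y[0],\ldots,y[2n-1]$, put $H\coloneqq H_n$ and $r\coloneqq\rk(H)$, and define
\begin{equation}\label{eq:est}
\begin{bmatrix}\alpha_0\\ \vdots\\ \alpha_{r-1}\end{bmatrix}
\coloneqq-H_r^{-1}\begin{bmatrix}y[r]\\ \vdots\\ y[2r-1]\end{bmatrix},
\qquad
p_G(x)\coloneqq x^r+\alpha_{r-1}x^{r-1}+\cdots+\alpha_0 .
\end{equation}
The existence of $H_r^{-1}$ is part of what must be proved. If $r=0$, we regard the empty matrix as invertible and put $p_G=1$. All samples are exact.

\section{Discrete-Time Laplacian Dynamics}\label{sec:lap}

Let $\cG$ be an undirected graph on $n$ nodes with positive edge weights and no isolated node. Put $\cL\coloneqq D(\cG)^{-1}A(\cG)$. This matrix is similar to a symmetric one, so it is diagonalizable and
\[
y[k]=\bc^\T\cL^k\bx_0=\sum_{\lambda\in\sigma(\cL)}(\bc^\T P_\lambda\bx_0)\,\lambda^k .
\]
Let $\cS_\cL$ be the set of eigenvalues whose coefficient is nonzero.

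To see the idea, suppose that $\cS_\cL=\{z_1,z_2,z_3\}$. Put $\ell_i=x-z_i$ and $L(f)=\bc^\T f(\cL)\bx_0$. Then $H_3$ is the matrix of the form $(f,g)\mapsto L(fg)$ in the basis $1,x,x^2$. Index the rows by suffixes of $\ell_1\ell_2\ell_3$ instead, and the columns by prefixes. The products are
\[
\begin{array}{c|ccc}
 & 1 & \ell_1 & \ell_1\ell_2\\ \hline
\ell_2\ell_3 & \ell_2\ell_3 & \ell_1\ell_2\ell_3 & \ell_1\ell_2^2\ell_3\\
\ell_3 & \ell_3 & \ell_1\ell_3 & \ell_1\ell_2\ell_3\\
1 & 1 & \ell_1 & \ell_1\ell_2
\end{array}
\]
Above the diagonal all three factors are present, so $L$ gives zero. On the diagonal exactly one factor is missing, so $L$ gives a nonzero number. Hence $H_3$ is invertible. The same table, at any size, underlies the following result.

\begin{thm}[\citealp{HBP19}]\label{thm:lap}
For the Laplacian outputs above, $\rk(H)=|\cS_\cL|$, and \eqref{eq:est} returns $\prod_{\lambda\in\cS_\cL}(x-\lambda)$.
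\end{thm}
\begin{proof}
This is the diagonalizable case of Theorem~\ref{thm:main} below.
\end{proof}

The pattern of factors in the table does not require the $z_i$ to be distinct. This is why the argument extends to arbitrary matrices.

\section{Spectral Estimation for Discrete-Time Dynamics}\label{sec:dt}

Let $G$ be any real or complex $n\times n$ matrix, and let $\bc$ and $\bx_0$ be any vectors. Consider
\begin{equation}\label{eq:dt}
\bx[k+1]=G\bx[k],\qquad \bx[0]=\bx_0,\qquad y[k]=\bc^\T\bx[k].
\end{equation}
For $\lambda\in\sigma(G)$ and $s\ge0$, define the \emph{total weight} and the \emph{observed multiplicity}
\begin{equation}\label{eq:weights}
\wt{\lambda}{s}\coloneqq\bc^\T(G-\lambda I_n)^sP_\lambda\bx_0,
\qquad
\tm_\lambda\coloneqq\min\big\{m\ge0:\ \wt{\lambda}{s}=0\text{ for all }s\ge m\big\}.
\end{equation}
The set of \emph{observable eigenvalues} is $\cS_G\coloneqq\{\lambda\in\sigma(G):\tm_\lambda\ge1\}$.

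These are the quantities of \citet[Section~4]{HBP20}, written without coordinates. Indeed, let $G=VJV^{-1}$, where $J$ has Jordan blocks $J_j$ of size $m_j$ and eigenvalue $\lambda_j$. The matrix $(J_j-\lambda_jI_{m_j})^s$ has ones on its $s$-th superdiagonal and zeros elsewhere. Therefore
\[
\wt{\lambda}{s}=\sum_{j:\,\lambda_j=\lambda}\ \sum_{l=s+1}^{m_j}[\bc^\T V]_{j,l-s}\,[V^{-1}\bx_0]_{j,l},
\]
where $[\,\cdot\,]_{j,l}$ is entry $l$ of block $j$. This is their definition.

The polynomial to be recovered is
\[
p(x)\coloneqq\prod_{\lambda\in\cS_G}(x-\lambda)^{\tm_\lambda}=x^\rho+a_{\rho-1}x^{\rho-1}+\cdots+a_0,
\qquad \rho\coloneqq\sum_{\lambda\in\cS_G}\tm_\lambda .
\]
Each $\tm_\lambda$ is at most the size of the largest Jordan block of $\lambda$, so $\rho\le n$.

\begin{lem}\label{lem:rank}
The matrix $H_\rho$ is invertible, and
\begin{equation}\label{eq:rec}
y[k+\rho]+a_{\rho-1}y[k+\rho-1]+\cdots+a_0y[k]=0\qquad\text{for all }k\ge0 .
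\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The main theorem, together with the rank formula on which its original proof rests, follows at once.

\begin{thm}[\citealp{HBP20}]\label{thm:main}
Let $(y[k])_{k=0}^{2n-1}$ be the outputs of \eqref{eq:dt}, and let $r=\rk(H)$. Then $r=\sum_{\lambda\in\cS_G}\tm_\lambda$, the matrix $H_r$ is invertible, and the polynomial in \eqref{eq:est} is
\[
p_G(x)=\prod_{\lambda\in\cS_G}(x-\lambda)^{\tm_\lambda}.
\]
Thus its roots are exactly the observable eigenvalues, and the root $\lambda$ has multiplicity $\tm_\lambda$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{rmk}
The theorem holds for every $\bx_0$. If $\bx_0$ is drawn from a density, then $\cS_G=\{\lambda:\bc^\T P_\lambda\ne0\}$ almost surely. Indeed, if $\bc^\T P_\lambda=0$, all weights of $\lambda$ vanish, because $P_\lambda$ commutes with $G$. Otherwise $\wt{\lambda}{0}\neq0$ for $\bx_0$ outside a proper subspace. In particular, $\cS_G$ almost surely contains every eigenvalue that has an eigenvector $\mathbf{u}$ with $\bc^\T\mathbf{u}\ne0$. This includes every eigenvalue that passes the Popov--Belevitch--Hautus test.
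\end{rmk}

\subsection{Network of Identical Discrete-Time Agents}

Now give each agent a $d$-dimensional state. Let $A\in\mathbb{R}^{d\times d}$ and $\bb,\bg\in\mathbb{R}^d$ be known, and suppose that we observe
\begin{equation}\label{eq:multi}
y[k]=(\bc\otimes\bg)^\T(I_n\otimes A+G\otimes I_d)^k(\bx_0\otimes\bb).
\end{equation}
Put $\nu_k\coloneqq\bg^\T A^k\bb$.

\begin{thm}\label{thm:multi}
Assume that $\bg^\T\bb\ne0$. For the outputs \eqref{eq:multi}, the triangular system
\begin{equation}\label{eq:binom}
y[k]=\sum_{s=0}^k\binom ks\nu_{k-s}\,\sigma_s,\qquad 0\le k<2n,
\end{equation}
has a unique solution $(\sigma_s)_{s=0}^{2n-1}$. The estimator \eqref{eq:est}, applied to this sequence in place of $y$, returns $\prod_{\lambda\in\cS_G}(x-\lambda)^{\tm_\lambda}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

\begin{rmk}
This reduction is due to \citet[Section~4.1]{HBP20}. Their statement takes $r$ from the Hankel matrix of $y$, but it must be taken from that of $(\sigma_s)$. For example, let $n=d=2$, $G=0$, $\bc=\bx_0=(1,0)^\T$, $A=\operatorname{diag}(0,1)$ and $\bb=\bg=(1,1)^\T$. Then $y=(2,1,1,1)$ has Hankel rank $2$, whereas $(\sigma_s)=(1,0,0,0)$ has a singular $2\times2$ Hankel matrix.
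\end{rmk}

\section{Continuous-Time Dynamics}\label{sec:ct}

Sampling with period $\tau>0$ replaces $G$ by $e^{\tau G}$, so Theorem~\ref{thm:main} applies again. We keep the definitions \eqref{eq:weights} for $G$.

\subsection{Network of Single Integrators}

Let $\dot\bx(t)=G\bx(t)$ with $\bx(0)=\bx_0$, and take the samples $y[k]=\bc^\T\bx(k\tau)$.

\begin{cor}\label{cor:ct}
Assume that $|\operatorname{Im}\lambda|<\pi/\tau$ for all $\lambda\in\cS_G$. Then \eqref{eq:est} returns $\prod_{\lambda\in\cS_G}(x-e^{\tau\lambda})^{\tm_\lambda}$. The observable eigenvalues are the numbers $\Log(\eta)/\tau$, where $\eta$ runs over its roots and $\Log$ is the principal logarithm.
\end{cor}
\begin{proof}
See Appendix~\ref{app:ct}.
\end{proof}

The corresponding statement of \citet[Section~5.1]{HBP20} has no sampling condition, but one is needed. The matrices $G=0$ and $G=\frac{2\pi}{\tau}\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ produce the same samples.

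\subsection{Network of Identical Continuous-Time Agents}

For the continuous-time counterpart of \eqref{eq:multi}, we have $e^{t(I_n\otimes A+G\otimes I_d)}=e^{tG}\otimes e^{tA}$. The samples are therefore
\[
y[k]=\big(\bc^\T e^{k\tau G}\bx_0\big)\big(\bg^\T e^{k\tau A}\bb\big).
\]
If the known second factor is nonzero for $0\le k<2n$, we divide by it. Corollary~\ref{cor:ct} then applies, under the same sampling condition.

\section{Example}\label{sec:ex}

Consider the directed network
\[
G=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&2&0\\0&0&1&3\end{bmatrix},\qquad
\bc=\begin{bmatrix}1\\0\\0\\0\end{bmatrix},\qquad
\bx_0=\begin{bmatrix}0\\2\\1\\0\end{bmatrix}
=\begin{bmatrix}-1\\1\\0\\0\end{bmatrix}+\begin{bmatrix}1\\1\\1\\-1\end{bmatrix}+\begin{bmatrix}0\\0\\0\\1\end{bmatrix}.
\]
The three summands are $P_1\bx_0$, $P_2\bx_0$ and $P_3\bx_0$. The nonzero weights are $\wt{1}{0}=-1$, $\wt{1}{1}=1$ and $\wt{2}{0}=1$. So the eigenvalue $1$ has observed multiplicity two, the eigenvalue $2$ has observed multiplicity one, and $3$ is unobservable. The outputs are $0,2,5,10,19,36,69,134$.

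For the list $(1,1,2)$, the suffix products are $(x-1)(x-2)$, $x-2$, $1$, and the prefix products are $1$, $x-1$, $(x-1)^2$. Multiplying $H_3$ by their coefficient matrices gives
\[
\begin{bmatrix}2&-3&1\\-2&1&0\\1&0&0\end{bmatrix}
\begin{bmatrix}0&2&5\\2&5&10\\5&10&19\end{bmatrix}
\begin{bmatrix}1&-1&1\\0&1&-2\\0&0&1\end{bmatrix}
=\begin{bmatrix}-1&0&0\\2&-1&0\\0&2&1\end{bmatrix}.
\]
The solution of $H_3\bm{\alpha}=-(10,19,36)^\T$ is $\bm{\alpha}=(-2,5,-4)^\T$. Hence $p_G(x)=x^3-4x^2+5x-2=(x-1)^2(x-2)$.

\section{Conclusion}\label{sec:conc}

We have proved the recovery theorem of Hayhoe, Barreras and Preciado for every matrix, initial state and output vector, including the rank formula and the multiplicities. The proof consists of one expansion and one triangular matrix. Beyond elementary matrix and polynomial algebra, it uses only the decomposition into generalized eigenspaces, which is already needed to state the theorem.

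\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:lem}

For $f\in\mathbb{C}[x]$, put $L(f)\coloneqq\bc^\T f(G)\bx_0$. Then $L$ is linear and $L(x^k)=y[k]$. For each eigenvalue $\lambda$, write $f=\sum_sf_{\lambda,s}(x-\lambda)^s$. Since $\bx_0=\sum_\lambda P_\lambda\bx_0$, the definitions \eqref{eq:weights} give
\[
L(f)=\sum_{\lambda\in\cS_G}\ \sum_{s<\tm_\lambda}f_{\lambda,s}\,\wt{\lambda}{s}.
\]
If $p$ divides $f$, every coefficient $f_{\lambda,s}$ in this sum is zero. If $f=p/(x-\mu)$ with $\mu\in\cS_G$, exactly one of them is nonzero, namely $f_{\mu,\tm_\mu-1}$, and its weight is nonzero by the definition of $\tm_\mu$. Thus
\begin{equation}\label{eq:facts}
L(f)=0\ \text{ if }p\mid f,
\qquad\qquad
L\big(p/(x-\mu)\big)\ne0\ \text{ if }\mu\in\cS_G .
\end{equation}
Taking $f=x^kp$ gives \eqref{eq:rec}.

Now write $p=(x-z_1)\cdots(x-z_\rho)$, with repetitions. For $1\le i,j\le\rho$, put
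\[
w_i\coloneqq\prod_{l>i}(x-z_l),\qquad u_j\coloneqq\prod_{l<j}(x-z_l).
\]
These polynomials have degree less than $\rho$. Let $W$ and $U$ be the $\rho\times\rho$ matrices whose columns are their coefficient vectors in the basis $1,x,\ldots,x^{\rho-1}$. By linearity,
\[
[W^\T H_\rho\,U]_{ij}=L(w_iu_j).
\]
If $j>i$, every index $l$ satisfies $l>i$ or $l<j$, so $p$ divides $w_iu_j$. If $j=i$, then $w_iu_j=p/(x-z_i)$. By \eqref{eq:facts}, the matrix $W^\T H_\rho U$ is lower triangular with nonzero diagonal entries. Hence $H_\rho$ is invertible. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

By \eqref{eq:rec}, each column of $H$ after the first $\rho$ is a combination of earlier columns, so $r\le\rho$. Since $H$ contains the invertible block $H_\rho$, we get $r=\rho$. The equations \eqref{eq:rec} for $0\le k<r$ read
\[
H_r\,(a_0,\ldots,a_{r-1})^\T=-(y[r],\ldots,y[2r-1])^\T .
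\]
Comparing with \eqref{eq:est} gives $p_G=p$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

The matrices $I_n\otimes A$ and $G\otimes I_d$ commute, so
\[
(I_n\otimes A+G\otimes I_d)^k=\sum_{s=0}^k\binom ks\,G^s\otimes A^{k-s}.
\]
Hence $\sigma_s=\bc^\T G^s\bx_0$ solves \eqref{eq:binom}. The solution is unique, because the system is triangular with every diagonal entry equal to $\nu_0=\bg^\T\bb\ne0$. Theorem~\ref{thm:main} applies to this sequence. \qed

\subsection{Proof of Corollary~\ref{cor:ct}}\label{app:ct}

The samples are the outputs of \eqref{eq:dt} with $F\coloneqq e^{\tau G}$ in place of $G$. Fix $\lambda\in\sigma(G)$ and put $\eta=e^{\tau\lambda}$. On the range of $P_\lambda$, the map $N=G-\lambda I_n$ is nilpotent, and so is
\[
F-\eta I_n=\eta\big(\tau N+\tau^2N^2/2!+\cdots\big).
\]
Hence the generalized eigenspace of $F$ at $\eta$ is the sum of the ranges of those $P_\lambda$ with $e^{\tau\lambda}=\eta$. The $s$-th total weight of $F$ at $\eta$ is therefore the sum, over these $\lambda$, of
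\[
\bc^\T(F-\eta I_n)^sP_\lambda\bx_0=(\tau\eta)^s\,\wt{\lambda}{s}+\big(\text{a linear combination of the }\wt{\lambda}{t}\text{ with }t>s\big).
\]
This term vanishes for $s\ge\tm_\lambda$. If $\lambda\in\cS_G$, it is nonzero for $s=\tm_\lambda-1$. By the sampling condition, $\Log(e^{\tau\lambda})=\tau\lambda$ on $\cS_G$, so at most one $\lambda\in\cS_G$ contributes to each $\eta$. The observable eigenvalues of $F$ are thus the numbers $e^{\tau\lambda}$ with $\lambda\in\cS_G$, and their observed multiplicities are $\tm_\lambda$. Theorem~\ref{thm:main}, applied to $F$, finishes the proof. \qed

\end{document}
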